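# Heterogeneous traffic on a shared link: the Gaussian range of time scales and a fractional reflection at its edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for superposed heavy-tailed traffic usually let each session transmit without regard to the others. We instead let finitely many Poisson streams share one link, which slows all sessions proportionally when demand exceeds capacity. Durations have tail indices in $(1,2)$, and peak rates have all moments finite. Suppose the arrival intensity and the spare capacity $\delta$ tend to infinity with the time scale $T$. We prove that the stationary carried load is asymptotically normal if and only if $1\ll n\ll\delta^2$, where $n$ is proportional to the mean number of sessions of uncongested duration above $T$ that start in a window of length $T$. When $\delta/\sqrt n$ has a finite positive limit and the traffic mix converges, the load converges to a non-Gaussian process. It is determined by a Skorokhod problem in which the time derivative is replaced by a mixture of fractional derivatives. In this limit the congestion level is exactly exponential, and the times at which capacity goes unused have Hausdorff dimension equal to the smallest Hurst exponent in the mix.

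## 1. Introduction

Cumulative network traffic is commonly modeled as a Gaussian process. For the infinite source Poisson model, Mikosch et al. (2002) and Kaj and Taqqu (2008) determined when this is justified at large time scales. Depending on how fast the arrival intensity grows, the limit is fractional Brownian motion (fBm), an intermediate Telecom process, or stable Lévy motion.

López-Oliveros and Resnick (2010) extended this classification to superpositions of streams with different tails. They found that one fast-growing stream makes the aggregate Gaussian, provided rates have finite variance and the heaviest-tailed streams keep a positive share of the sessions. They suggest congestion control as a reason for the rates to have finite variance.

Congestion control, however, also makes sessions dependent. On a full link every session slows down, stays longer, and slows the others in turn. The load is then no longer a sum of independent contributions. Does the Gaussian approximation survive?

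We answer this for a single link with proportional sharing, when peak rates have all moments and both the arrival intensity and the spare capacity diverge. Under these assumptions we

- give a necessary and sufficient condition for the carried load to be asymptotically normal;
- show that the classical limits survive the feedback above an explicit threshold of spare capacity, and that the link is saturated below it;
- identify the limit at the threshold, for a convergent traffic mix, and compute its congestion law and scaling exponents.

As an illustration, take one stream with arrival intensity $\lambda\to\infty$, duration tail $u^{-3/2}$ and spare capacity $\lambda^{1/4}$. The same link shows five different behaviors.

| Time scale | Carried load |
|---|---|
| $1\ll T\ll\lambda$ | constant rate, with probability tending to one |
| $T\sim c\lambda$ | the process of Theorem 3.2(b) |
| $\lambda\ll T\ll\lambda^2$ | fBm with Hurst exponent $3/4$ |
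| $T\sim c\lambda^2$ | Telecom process |
| $T\gg\lambda^2$ | $3/2$-stable Lévy motion |

Several lines of earlier work are close. Kherani and Kumar (2005) show by a covariance analysis that long-range dependence survives window control. Budhiraja et al. (2015) obtain a Gaussian fractional Ornstein–Uhlenbeck limit under admission control. When uncontrolled sources feed a buffer, one gets fBm with ordinary reflection (Norros 1994; Delgado 2007). For shared service, diffusion limits are known for a single server with finite-variance sizes (Gromoll 2004; Lambert et al. 2013) and for Markovian networks with peak rates (Reed and Zwart 2014). Here the sizes have infinite variance and the number of sessions that the link can serve at peak rate diverges.

Our limit equation is an overdamped fractional Langevin equation with a wall. For the version with inertia, Vojta et al. (2019) predict an exponential equilibrium on physical grounds. Wang and Chakraborty (2026) study a Volterra–Skorokhod problem, with a kernel that is finite at the origin, for fluid limits of loss queues. Our kernel is singular, and the equation is stationary on the whole line.

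The proof starts from the known time change between processor sharing and branching processes (Grishechkin 1992). This gives a nonlinear Hawkes process in the sense of Brémaud and Massoulié (1996), and a convolution equation resembling that of Reed (2009) for many-server queues. That nearly critical heavy-tailed feedback produces fractional operators is known for linear Hawkes processes (Jaisson and Rosenbaum 2016). The main work here is to control the nonlinearity in stationarity, uniformly in the traffic mix.

Section 2 describes the model, and Section 3 states and proves the limit theorems. Section 4 studies the limit at the threshold. The supporting estimates are in Section 5.

### 1.1. Notation

| Symbol | Meaning |
|---|---|
| $\bar F$ | the tail $1-F$ |
| $RV_\rho$ | regularly varying functions of index $\rho$ (Bingham et al. 1987) |
| $\Vert Z\Vert_k$ | the $L^k$ norm of a random variable |
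| $\Rightarrow$ | weak convergence; for processes, locally uniform and with a continuous limit |
| $f*g$ | convolution on $\mathbb R$; kernels defined on $[0,\infty)$ are extended by zero |
| $c$ | a positive constant independent of $T$, which may change from line to line |
| $f\asymp g$ | $c^{-1}g\le f\le cg$ |

We write $\omega_\epsilon f(t)=\sup_{0\le h\le\epsilon}|f(t+h)-f(t)|$. Limits as $T\to\infty$ may be taken along any sequence, and estimates are asserted for all large $T$.

## 2. Model description and basic assumptions

Traffic consists of $p$ independent streams.

- Sessions of stream $j$ arrive in a Poisson process of intensity $\lambda_j=\lambda_j(T)$. Put $\lambda=\sum_j\lambda_j$.
- A session of stream $j$ has a nominal duration $D>0$ with distribution $F_j$ and mean $\mu_j$, where $\bar F_j\in RV_{-\alpha_j}$ and $1<\alpha_j<2$.
- Each session has a peak rate $R>0$ with distribution $F_R$, all of whose moments are finite. Put $\mu_R=ER$ and $\theta=ER^2/\mu_R$.
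- Durations and rates are independent of each other and of the arrivals, and their distributions do not depend on $T$. A session ends once it has sent $RD$ units of data.
- The link has capacity $C=C(T)$. If $X(t)$ is the sum of the peak rates of the sessions in progress, each transmits at rate $R/\xi(t)$, where $\xi(t)=1\vee(X(t)/C)$.

The offered load is $\Lambda=\mu_R\sum_j\lambda_j\mu_j$, and the spare capacity is $\delta=C-\Lambda$. Throughout the paper we assume
$$\lambda\to\infty,\qquad \delta\to\infty,\qquad\text{as }T\to\infty. \tag{2.1}$$
The link is in its stationary regime, which exists by Lemma 5.3. The carried load is
$$A(t)=\int_0^t (X(s)\wedge C)\,ds .$$
We write $A^0$ for the load when $C=\infty$. This *open-loop* load is the process studied by López-Oliveros and Resnick (2010).

The growth regime is determined by
$$n=n(T)=\mu_R\,T\sum_j\lambda_j\bar F_j(T).$$
Following their terminology, Scenarios $\mathcal F$, $\mathcal M$ and $\mathcal S$ mean that $n$ tends to infinity, to a positive constant and to zero, respectively. Set $a(T)=T\sqrt n$ in the first two, and $a(T)=\inf\{x:T\sum_j\lambda_j\bar F_j(x)\le1\}$ in the third. Define
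$$A_{cs}(t)=\frac{A(Tt)-\Lambda Tt}{a(T)},\qquad Q_T(t)=\sqrt n\,(\xi(Tt)-1),\qquad \beta_T=\frac{\delta}{\sqrt n},$$
and define $A^0_{cs}$ in the same way from $A^0$. We call $Q_T$ the congestion level.

No lower bound on the proportions $\lambda_j/\lambda$ is imposed. To name a particular limit, we will sometimes assume that the traffic mix converges:
$$\frac{\lambda_j\bar F_j(T)}{\sum_i\lambda_i\bar F_i(T)}\to w_j,\qquad j=1,\dots,p. \tag{2.2}$$
This always holds along a subsequence. The relevant kernels are
$$\kappa_T(x)=\frac{\mu_RT}{n}\sum_j\lambda_j\bar F_j(Tx),\qquad \kappa(x)=\sum_jw_jx^{-\alpha_j}.$$
Put
$$K=\int_0^\infty\kappa_T(x)\,dx=\frac\Lambda n,\qquad \psi_T(h)=\int_0^\infty\Big(1\wedge\frac xh\Big)\kappa_T(x)\,dx,$$
and define $\psi$ in the same way from $\kappa$. Fix $\gamma>0$ such that $\gamma<\alpha_j-1<1-\gamma$ for all $j$.

We now pass to a clock that advances at speed $1/(T\xi)$. On this clock a session lasts exactly $D/T$, and the feedback acts on the arrival intensity instead.

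Let $\pi_T$ be the measure with $\pi_T(x,\infty)=\kappa_T(x)$. Let $N$ be a Poisson random measure on $\mathbb R\times(0,\infty)^3$ with mean measure $(n/\mu_R)\,ds\,\pi_T(du)F_R(dr)\,dz$, and let $\tilde N$ be its compensated version. Lemma 5.3 shows that the link is a time change of the stationary solution of
$$\hat X(t)=\int r\,1\{s\le t<s+u,\ z\le\hat\xi(s-)\}\,dN,\qquad \hat\xi=1\vee(\hat X/C). \tag{2.3}$$

For a bounded function $f(s,u)$ that is integrable for $ds\,\pi_T(du)$, put
$$J(f)=n^{-1/2}\int r f(s,u)1\{z\le\hat\xi(s-)\}\,d\tilde N,\qquad |f|_2^2=\int f^2\,ds\,\pi_T(du).$$
Define the noise, the congestion and the unused capacity on the new clock by
$$M(t)=J(1\{s\le t<s+u\}),\qquad q=\sqrt n(\hat\xi-1),\qquad I=(C-\hat X)^+/\sqrt n .$$
Then $\hat X=n\,\kappa_T*\hat\xi+\sqrt nM$ and $C\hat\xi=\hat X+\sqrt nI$. Since $C=nK+\beta_T\sqrt n$, we obtain the exact equation
$$Kq-\kappa_T*q=M-\beta_T\hat\xi+I,\qquad q\ge0,\quad I\ge0,\quad qI=0. \tag{2.4}$$

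## 3. Behavior of the carried load

Let $H_j=(3-\alpha_j)/2$, and let $B_1,\dots,B_p$ be independent standard two-sided fBms with these Hurst exponents. Put
$$B=\sum_j\Big(\frac{2\theta w_j}{(\alpha_j-1)(2-\alpha_j)(3-\alpha_j)}\Big)^{1/2}B_j ,$$
so that $\operatorname{Var}B(t)=2\theta\int_0^ts\psi(s)\,ds$ for $t>0$. Define
$$\mathcal Kf(t)=\int_0^\infty\kappa(x)\int_0^t[f(s)-f(s-x)]\,ds\,dx ,$$
and define $\mathcal K_T$ in the same way from $\kappa_T$. Thus $\mathcal Kf$ is the integral of a mixture of Marchaud derivatives of orders $\alpha_j-1$. If $f$ is stationary, the inner integral has $L^k$ norm at most $2(|t|\wedge x)\|f(0)\|_k$. Hence
$$\|\mathcal Kf(t+h)-\mathcal Kf(t)\|_k\le2h\psi(h)\|f(0)\|_k, \tag{3.1}$$
and likewise for $\mathcal K_T$ and $\psi_T$.

For $\beta>0$, consider the *fractional Skorokhod problem*
$$\mathcal KQ(t)=B(t)-\beta t+L(t)\quad\text{a.s. for each }t\in\mathbb R,\qquad \int Q\,dL=0. \tag{3.2}$$
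A *stationary solution* is a pair of continuous processes satisfying (3.2) such that:

- $Q\ge0$ and $EQ(0)<\infty$;
- $L$ is nondecreasing and $L(0)=0$;
- $Q$ is jointly stationary with the increments of $B$ and $L$.

The classical Skorokhod problem has $Q(t)-Q(0)$ in place of $\mathcal KQ(t)$.

**Theorem 3.1.** *For all $\alpha_j\in(1,2)$, all probability vectors $(w_j)$ and all $\theta,\beta>0$, problem (3.2) has a stationary solution. The law of $(B,Q,L)$ is unique, and $(Q,L)$ is a measurable function of $B$.*

**Theorem 3.2.** *Consider the model of Section 2, under (2.1).*

*(a) Suppose $\beta_T\to\infty$. In each of Scenarios $\mathcal F$, $\mathcal M$ and $\mathcal S$, the processes $A_{cs}$ and $A_{cs}^0$ have the same finite-dimensional limits along any subsequence. In Scenario $\mathcal F$, under (2.2), $A_{cs}\Rightarrow B$.*

*(b) Suppose $\beta_T\to\beta\in(0,\infty)$ and (2.2) holds. Then*
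$$(A_{cs},Q_T)\Rightarrow(Y,Q),\qquad Y(t)=\beta t-L(t),$$
*where $(Q,L)$ is the stationary solution of (3.2).*

*(c) Suppose $\beta_T\to0$. Then $P\{A(Tt)=CTt\}\to1$ for every $t>0$.*

Since $\delta\to\infty$, cases (b) and (c) occur only in Scenario $\mathcal F$.

**Corollary 3.3.** *In the model of Section 2, under (2.1), some centering and scaling of $A(T)$ converges to the standard normal law if and only if*
$$n\to\infty\qquad\text{and}\qquad n/\delta^2\to0 .$$

**Implications of Corollary 3.3.** Fast growth alone does not make carried traffic Gaussian. The spare capacity limits how much aggregation the Gaussian approximation tolerates.

If $\delta\ge c\sqrt\Lambda$, the second condition is automatic, because $\Lambda/n\to\infty$ by Lemma 5.1. The open-loop theory is then valid at all large time scales, despite the feedback. The other two cases of Theorem 3.2 concern heavily loaded links, with $1\ll\delta\ll\sqrt\Lambda$.

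Such links arise from a natural dimensioning rule. In Scenario $\mathcal F$, choose $CT$ to exceed the mean of $A^0(T)$ by a fixed positive number of standard deviations. Then $\delta\asymp\sqrt n$, and the carried load is not asymptotically normal.

The results do not cover bounded spare capacity, heavy-tailed peak rates, or streams that ignore congestion.

*Proof of uniqueness in Theorem 3.1.* Taking expectations in (3.2) gives $EL(t)=\beta t$. By (3.1) and $\psi(t)\to0$, we also have $L(t)/t\to\beta$ in $L^1$. Therefore $dL\ne0$ almost surely.

Realize two solutions $(Q,L)$ and $(Q',L')$ with the same $B$, conditionally independent given $B$. Shifts act invertibly on the increments of $B$, so this coupling is jointly stationary. Put $\Delta=Q-Q'$ and $\nu=dL-dL'$.

Let $\rho_\epsilon$ be a smooth probability density supported in $[-\epsilon,\epsilon]$, with $\epsilon<1$, and put $\Delta_\epsilon=\rho_\epsilon*\Delta$. Convolving $\mathcal K\Delta=L-L'$ with $\rho_\epsilon'$ gives
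$$\int_0^\infty[\Delta_\epsilon(t)-\Delta_\epsilon(t-x)]\kappa(x)\,dx=\rho_\epsilon*\nu(t). \tag{3.3}$$
Let $G(u)=\sqrt{1+u^2}$. By strict convexity,
$$G'(u)(u-v)=G(u)-G(v)+V(u,v),$$
where $V\ge0$ vanishes only when $u=v$.

Multiply (3.3) by $G'(\Delta_\epsilon(t))$, integrate over $[0,1]$ and take expectations. The difference $G(\Delta_\epsilon(t))-G(\Delta_\epsilon(t-x))$ has mean zero and $L^1$ norm at most $c_\epsilon(1\wedge x)$, so it contributes nothing. This leaves
$$\int_0^\infty EV(\Delta_\epsilon(0),\Delta_\epsilon(-x))\kappa(x)\,dx=E\int_0^1G'(\Delta_\epsilon(t))\,\rho_\epsilon*\nu(t)\,dt .$$
The integral on the right is bounded by the integrable variable $|\nu|[-1,2]$. Since $\Delta$ is continuous and $\nu$ has no atoms, it converges as $\epsilon\to0$ to
$$\int_0^1G'(\Delta)\,d\nu=\int_0^1G'(-Q')\,dL-\int_0^1G'(Q)\,dL'\le0 .$$

By Fatou's lemma, $\Delta$ is almost surely constant in time. Hence $L-L'=\mathcal K\Delta=0$. Both $Q$ and $Q'$ vanish on the nonempty support of $dL$, so $\Delta=0$. This proves uniqueness in law. Since conditionally independent copies agree, the solution is a function of $B$. ∎

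*Proof of Theorem 3.2.* We begin with three steps common to (a) and (b).

*Moments.* Apply Proposition 5.7 with $d=\delta\wedge[\Lambda(n\vee1)]^{1/4}$. This choice is admissible because $\Lambda\to\infty$ and $\Lambda/n\to\infty$. For every $k$ it gives
$$\|\hat\xi(0)-1\|_k\to0,\qquad \|q(0)\|_k\le c\sqrt n/d . \tag{3.4}$$
The last bound tends to zero in case (a) and is bounded in case (b).

*The time change.* Put $B_T(t)=\int_0^tM$ and $L_T(t)=\int_0^tI$. Integrating (2.4) gives
$$\mathcal K_Tq(t)=B_T(t)-\beta_T\int_0^t\hat\xi(s)\,ds+L_T(t). \tag{3.5}$$
Let $\tau$ be the inverse of $t\mapsto\int_0^t\hat\xi$. Since $\hat\xi=1$ wherever $I>0$,
$$Y_T(t):=\frac1{\sqrt n}\int_0^t\big(\hat X(\tau(s))\wedge C-\Lambda\big)ds=\beta_Tt-L_T(\tau(t))=(B_T-\mathcal K_Tq)(\tau(t)). \tag{3.6}$$
In Scenarios $\mathcal F$ and $\mathcal M$, Lemma 5.3 says that $(A_{cs},Q_T)$ has the law of $(Y_T,q\circ\tau)$ under $dP^*=\hat\xi(0)\,dP/E\hat\xi(0)$. By (3.4), the total variation distance between $P^*$ and $P$ tends to zero, so we may work under $P$. Also by (3.4), $\tau(t)\to t$ locally uniformly in probability.

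*The noise.* For $t>0$, let $\ell_t(s,u)$ be the length of $[0,t]\cap[s,s+u]$. Then $B_T(t)=J(\ell_t)$, and
$$|\ell_t|_2^2=\int_0^t\!\!\int_0^t\!\int_{|s-s'|}^\infty\kappa_T(x)\,dx\,ds\,ds'=2\int_0^ts\psi_T(s)\,ds .$$
By Lemma 5.1, $EB_T(h)^2=\theta|\ell_h|_2^2E\hat\xi(0)\le ch^{1+\gamma}$ for $h\le1$. As $B_T$ has stationary increments, it is tight in the space of continuous functions.

Let $B_T^0$ be defined like $B_T$, with $\hat\xi$ replaced by $1$. In Scenarios $\mathcal F$ and $\mathcal M$ it has the law of $A^0_{cs}$, and
$$E(B_T(t)-B_T^0(t))^2=\theta|\ell_t|_2^2\,E(\hat\xi(0)-1)\to0. \tag{3.7}$$
Under (2.2), the covariance of $B_T^0$ converges to that of $B$, by Lemma 5.1(iv). Each $B^0_T(t)$ is a compensated Poisson integral, and the cube of its integrand has integral $O(n^{-1/2})$. Expanding the characteristic function therefore gives
$$B_T\Rightarrow B\qquad\text{in Scenario }\mathcal F,\text{ under (2.2)}. \tag{3.8}$$

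*Part (a).* By (3.1) and Lemma 5.1,
$$\|\mathcal K_Tq(t+h)-\mathcal K_Tq(t)\|_k\le ch^\gamma\|q(0)\|_k,\qquad h\le1. \tag{3.9}$$
For $k>1/\gamma$, Kolmogorov's criterion and (3.4) show that $\mathcal K_Tq\to0$ locally uniformly in probability. Scenarios $\mathcal F$ and $\mathcal M$ now follow from (3.6)–(3.8).

In Scenario $\mathcal S$, write $a=a(T)$. Then $a\to\infty$. Also $a/T\to0$, because $T\sum_j\lambda_j\bar F_j(\epsilon T)\to0$ for each $\epsilon>0$. Let $W(t)$ be the unsent data of the sessions in progress. With $\Gamma_i$ denoting the arrival times,
$$A(Tt)=\sum_{0<\Gamma_i\le Tt}R_iD_i+W(0)-W(Tt). \tag{3.10}$$
Let $\hat W$ be the unsent data at time zero in (2.3). The compensation formula and Lemma 5.1(ii) give
$$E\Big(1\wedge\frac{\hat W}a\Big)\le\frac{nE\hat\xi(0)}{\mu_R}\int_0^\infty E\Big(1\wedge\frac{RTx}a\Big)\kappa_T(x)\,dx\le cn\psi_T(a/T)\le ca\sum_j\lambda_j\bar F_j(a)\le\frac{ca}T .$$
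Thus $\hat W/a\to0$ in probability under $P$, and hence under $P^*$. By stationarity, both boundary terms in (3.10) are $o_P(a)$. The same argument applies to $A^0$, and the sum in (3.10) has the same law in both models. This proves (a).

*Part (b).* By (3.4) and Proposition 5.8, $q$ is tight with continuous limit points. By (3.5), (3.8) and (3.9), so is $L_T$. Let $(Q,B,L)$ be a subsequential limit of $(q,B_T,L_T)$. Stationarity, nonnegativity, monotonicity and the identity $\int q\,dL_T=0$ pass to the limit. Fatou's lemma gives $EQ(0)<\infty$.

Let $\mathcal K^\epsilon$ be the operator with kernel $\kappa1_{[\epsilon,1/\epsilon]}$. It is continuous under locally uniform convergence, and
$$E|\mathcal K_Tq(t)-\mathcal K^\epsilon q(t)|\le2Eq(0)\int_0^\infty(|t|\wedge x)\,|\kappa_T-\kappa1_{[\epsilon,1/\epsilon]}|(x)\,dx .$$
By Lemma 5.1(iv), the right side vanishes when $T\to\infty$ and then $\epsilon\to0$. Similarly, $\mathcal K^\epsilon Q(t)\to\mathcal KQ(t)$ in $L^1$. So (3.5) becomes (3.2) in the limit. Uniqueness identifies the limit point, and (3.6) completes the proof of (b).

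*Part (c).* Choose $b$ with $\psi_T(b)=\beta_T^2$. By Lemma 5.1, $b\to\infty$. Observe the same link on the time scale $T'=bT$. Its growth parameter on that scale is
$$n'=nb\kappa_T(b)\asymp n\psi_T(b)=\delta^2 .$$
Every subsequence therefore has a further subsequence along which (b) applies at scale $T'$. The limiting congestion level is continuous, and it is almost surely positive at time zero by Theorem 4.1(a), whose proof uses only (b). Hence, with probability tending to one, $\xi>1$ throughout $[0,T't/b]=[0,Tt]$. On that event $A(Tt)=CTt$. ∎

*Proof of existence in Theorem 3.1.* Discard the streams with $w_j=0$ and take
$$\bar F_j(u)=(1+u)^{-\alpha_j},\qquad\lambda_j=w_jT/\bar F_j(T),\qquad R\equiv\theta,\qquad\delta=\beta\sqrt n . \tag{3.11}$$
This model satisfies the assumptions of Theorem 3.2(b), whose proof constructs a stationary solution. ∎

*Proof of Corollary 3.3.* Suppose both conditions hold, and standardize $A(T)$ by the mean and variance of $A^0(T)$. By Theorem 3.2(a), the limit is standard normal along every subsequence satisfying (2.2). It is therefore standard normal along the whole sequence.

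If a condition fails, pass to a subsequence satisfying (2.2) and one of the following four alternatives.

1. $\beta_T\to0$. Then $A(T)$ has an atom whose mass tends to one, which excludes a normal limit.

2. $\beta_T\to\beta\in(0,\infty)$. The limit $Y(1)$ is bounded above by $\beta$. If it were degenerate, then $Y(i)=0$, and so $B(i)=\mathcal KQ(i)$, for all integers $i\ge1$. This is impossible, since $E|B(i)|\asymp i\psi(i)^{1/2}$ while $E|\mathcal KQ(i)|\le ci\psi(i)$.

3. Scenario $\mathcal M$. For $k\ge2$, the $k$th cumulant of $A^0_{cs}(1)$ is $n^{1-k/2}(ER^k/\mu_R)\int\ell_1^k\,ds\,d\pi_T$. It is bounded, because $\ell_1\le1$. It is bounded away from zero, because $\ell_1=1$ on a set of measure $\int_1^\infty\kappa_T\ge\kappa_T(2)$. So every limit point has positive variance and positive third cumulant.

4. Scenario $\mathcal S$. Along a further subsequence, $T\lambda_j\bar F_j(a)\to v_j$, and $\sum_jv_j=1$ by regular variation. By Breiman (1965), $P(RD>x)\sim ER^{\alpha_j}\,\bar F_j(x)$ in stream $j$. By (3.10) and the stable limit theorem, $A_{cs}(1)$ converges to a sum of independent $\alpha_j$-stable variables, not all degenerate.

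In cases 2–4 there is a nondegenerate, non-normal limit point. Convergence of types excludes a normal limit under any other normalization. ∎

## 4. The limit process at the threshold

Let $H_-$ and $H_+$ be the smallest and largest of the $H_j$ with $w_j>0$.

**Theorem 4.1.** *Let $(Q,L)$ be the stationary solution of (3.2), and let $Y(t)=\beta t-L(t)$.*

*(a) $P\{Q(0)>x\}=e^{-\beta x/\theta}$ for $x\ge0$, whatever the tail indices and the mix.*

*(b) Almost surely, $Q$ is locally Hölder of every order below $1-H_-$, and $L$ of every order below $H_-$. The zero set of $Q$ and the support of $dL$ both have Hausdorff dimension $H_-$.*

*(c) For each $k\ge1$, $EL(h)^k=h^{1+(k-1)H_-+o(1)}$ as $h\downarrow0$.*

*(d) As $b\to\infty$, the finite-dimensional distributions of $b^{-H_+}Y(b\,\cdot)$ converge to those of a nonzero multiple of fBm with Hurst exponent $H_+$.*

Thus $Y$ has locally bounded variation and rises at its maximal slope $\beta$ outside a fractal set. By (c), $\operatorname{Var}Y(h)=h^{1+H_-+o(1)}$. A variance–time plot at small scales would therefore suggest the Hurst exponent $(1+H_-)/2$, where the open-loop limit gives $H_-$.

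*Proof.* *Part (a).* By uniqueness, we may compute the law from the model (3.11), in which all peak rates equal $\theta$. When $i$ sessions are present, they share the total rate $i\theta\wedge C$ equally.

We use the insensitivity theorem for processor sharing (Kelly 1979, Section 3.3; Zachary 2007). For Poisson arrivals with offered load $\Lambda$ and any size distribution of finite mean, it gives the stationary probability of $i$ sessions as
$$\varpi_i\propto\prod_{l=1}^i\frac{\Lambda}{l\theta\wedge C}.$$

Let $i_0=\lfloor C/\theta\rfloor$. For $i\ge i_0$ the weights are geometric with ratio $1-\delta/C$, and their sum is $\varpi_{i_0}C/\delta$. For $i\le i_0$ they are proportional to Poisson probabilities with mean $\Lambda/\theta$. Since $\delta\asymp\sqrt n=o(\sqrt\Lambda)$, Stirling's formula bounds the sum of the latter by $c\sqrt\Lambda\,\varpi_{i_0}$, which is negligible in comparison.

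It follows that $(\delta/C)(X(0)-C)^+/\theta$ converges to a standard exponential variable. This quantity equals $\beta Q_T(0)/\theta$.

*Part (b).* Write $H=H_-$ and $\alpha=3-2H$. Proposition 5.8 gives, for all $0<\chi<1-H$ and all $k$,
$$\|\omega_hQ(0)\|_k\le ch^\chi,\qquad h\le1. \tag{4.1}$$
The $L^k$ norm of $\int_0^h[Q(s)-Q(s-x)]\,ds$ is therefore at most $cxh^\chi$ for $x\le h$, and at most $ch(x\wedge1)^\chi$ for $x>h$. Since $\kappa(x)\le x^{-\alpha}$ on $(0,1]$ and $\chi<\alpha-1$,
$$\|\mathcal KQ(h)\|_k\le ch^{2-\alpha+\chi}.$$
The exponent increases to $H$ as $\chi\uparrow1-H$. By (3.2), for all $k$ and $\eta>0$,
$$\|L(h)\|_k\le ch^{H-\eta},\qquad h\le1. \tag{4.2}$$
Kolmogorov's criterion now gives both Hölder statements.

If $Q$ has a zero in $[0,h]$, then $Q(0)\le\omega_hQ(0)$. Part (a), together with (4.1) for large $k$ and $\chi$ close to $1-H$, gives
$$P\{Q\text{ has a zero in }[0,h]\}\le P\{Q(0)\le h^{1-H-\eta}\}+P\{\omega_hQ(0)>h^{1-H-\eta}\}\le ch^{1-H-\eta}. \tag{4.3}$$
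On average, the zeros in $[0,1]$ meet at most $ch^{-H-\eta}$ grid intervals of length $h$. So the zero set has dimension at most $H$. It contains the support of the nonzero measure $dL$. By the Hölder bound on $L$ and the mass distribution principle, that support has dimension at least $H$.

*Part (c).* Let $P_h=P\{L(h)>0\}$, which is bounded by (4.3). For $l>1$, Hölder's inequality and $EL(h)=\beta h$ give
$$(\beta h)^kP_h^{1-k}\le EL(h)^k\le\|L(h)\|_{kl}^k\,P_h^{1-1/l}.$$
Insert (4.2) and (4.3), then let $\eta\downarrow0$ and $l\to\infty$.

*Part (d).* By (3.1), $E|Y(t)-B(t)|=E|\mathcal KQ(t)|\le c|t|^{2H_+-1}$ for $|t|\ge1$. This is $o(|t|^{H_+})$, so the claim follows from the self-similarity of the $B_j$. ∎

## 5. Technical proofs

The first lemma gives regular variation bounds that are uniform in the traffic mix.

**Lemma 5.1.**

*(i) $\psi_T$ is continuous and decreases to zero, and $h\psi_T(h)$ is nondecreasing.*

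*(ii) $\psi_T(h)\asymp h\kappa_T(h)$ for $h\ge1/T$. Also $\psi_T(1)\asymp1$ and $\psi_T(1/T)\asymp K\asymp\kappa_T(0)/T$.*

*(iii) For $1/T\le h\le b$,*
$$c^{-1}(b/h)^\gamma\le\psi_T(h)/\psi_T(b)\le c(b/h)^{1-\gamma}.$$
*The upper bound holds for all $0<h\le b$. In particular, $K\to\infty$.*

*(iv) Under (2.2), $\int_0^\infty(1\wedge x)|\kappa_T-\kappa|(x)\,dx\to0$.*

*Proof.* Part (i) is immediate. Put $\psi_j(v)=\int_0^\infty(1\wedge u/v)\bar F_j(u)\,du$, so that
$$\psi_T(h)=\frac{\mu_R}n\sum_j\lambda_j\psi_j(Th).$$
Each $\psi_j$ is continuous and positive, and $\psi_j\asymp1$ on $(0,1]$. By Karamata's theorem,
$$\psi_j(v)\sim \frac{v\bar F_j(v)}{(\alpha_j-1)(2-\alpha_j)},\qquad v\to\infty .$$
These facts and Potter's bounds give the comparisons in (ii) and (iii) for each summand, and the comparisons are preserved by summation. Under (2.2), $\kappa_T\to\kappa$ pointwise and $\psi_T(1)\to\psi(1)$. Scheffé's lemma gives (iv). ∎

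**Lemma 5.2.** *Define $J$ with any stationary adapted càdlàg process $\zeta\ge1$ in place of $\hat\xi$. For $k\ge2$,*
$$\|J(f)\|_k\le c\,\|\zeta(0)\|_k^{1/2}\big(|f|_2+n^{-1/2}\sup|f|\big).$$

*Proof.* Kunita's inequality (Applebaum 2009, Theorem 4.4.23) states that, for predictable $g$,
$$E\Big|\int g\,d\tilde N\Big|^k\le c_k\Big\{E\Big(\int g^2\,dEN\Big)^{k/2}+E\int|g|^k\,dEN\Big\}.$$
For the integrand of $J(f)$, Minkowski's inequality bounds the first term by $(\theta|f|_2^2\|\zeta(0)\|_{k/2})^{k/2}$. The second is at most $c(n^{-1/2}\sup|f|)^{k-2}|f|_2^2E\zeta(0)$. Since $\zeta\ge1$, the claim follows. ∎

**Lemma 5.3.** *Equation (2.3) has a stationary adapted solution with all moments finite, and the link has a unique stationary law. Let $\tau$ be the inverse of $t\mapsto\int_0^t\hat\xi$. Under $dP^*=\hat\xi(0)\,dP/E\hat\xi(0)$, the process $\hat X\circ\tau$ has the law of $X(T\,\cdot)$. The same holds for the lists of sessions in progress, with remaining nominal durations scaled by $T$.*

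*Proof.* Fix $T$. Put $\zeta_0=1$. Let $\bar X_i$ be the integral in (2.3) with $\zeta_i$ in place of $\hat\xi$, and put $\zeta_{i+1}=1+\bar X_i/C$. These stationary processes increase with $i$. Lemma 5.2 gives
$$\|\zeta_{i+1}(0)\|_k\le1+(\Lambda/C)\|\zeta_i(0)\|_k+c_T\|\zeta_i(0)\|_k^{1/2}.$$
Since $\Lambda<C$, the limit $\bar X$ has all moments finite.

The iteration builds a linear Hawkes process one generation at a time. Sessions with $z\le1$ are ancestors, and each session has on average $\Lambda/C<1$ children. The total duration of a family therefore has finite mean. Viewing families as customers of an $M/G/\infty$ queue, we see that $\bar X$ vanishes on intervals arbitrarily far in the past and in the future.

Starting empty on such an interval, solve (2.3) forward, one session at a time. Every accepted session is also accepted by $\bar X$, so different starting intervals give consistent solutions. This defines a stationary adapted process $\hat X\le\bar X$, which regenerates whenever it empties.

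Start a cycle from the empty state and change time by $T\int\hat\xi$. By the time-change theorem for point processes, the arrivals become Poisson with intensity $\lambda$ and independent marks. Each session uses up its nominal duration at speed $1/\xi$. The result is a cycle of the link. Its mean length is $TE\hat\xi(0)$ times the mean cycle length of $\hat X$, and so is finite.

The cycle formula for regenerative processes gives the unique stationary law of the link. Changing variables in that formula produces the weight $\hat\xi(0)/E\hat\xi(0)$. ∎

To use (2.4) we need a resolvent. For $m>0$ put
$$U=U_m=\sum_{i\ge0}\frac{\kappa_T^{*i}}{(m+K)^{i+1}} .$$
This measure has mass $1/m$, and its only atom is at zero. It satisfies
$$(m+K)\,U*f-\kappa_T*U*f=f. \tag{5.1}$$
Its Laplace transform is $1/(m+\Phi)$, where $\Phi(z)=\int_0^\infty(1-e^{-zx})\kappa_T(x)\,dx$.

Part (iii) of the next lemma is an exact fluctuation–dissipation identity. It holds because the same durations generate both the noise and the feedback. With it, we need no local estimate of the density of $U$.

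**Lemma 5.4.** *For $h>0$:*

*(i) $\sup_xU(x,x+h]\le U[0,h]\le c/\psi_T(h)$.*

*(ii) $mU(h,\infty)\le c\psi_T(h)/m$.*

*(iii) With $f_t(s,u)=U(t-s-u,\,t-s]$,*
$$|f_0|_2^2=U(0,\infty),\qquad|f_h-f_0|_2^2=2U(0,h].$$

*Proof.* Up to a constant factor, $U$ is the occupation measure of a killed increasing random walk. The first inequality in (i) follows by stopping the walk when it enters $(x,x+h]$. Since $\Phi(1/h)\asymp\psi_T(h)$, the rest of (i) and (ii) follow from
$$e^{-1}U[0,h]\le\frac1{m+\Phi(1/h)},\qquad(1-e^{-1})\,mU(h,\infty)\le1-\frac m{m+\Phi(1/h)} .$$

For (iii), Plancherel's theorem in $s$ gives
$$\int f_0f_h\,ds\,d\pi_T=\frac1{2\pi}\int_{\mathbb R}\cos(vh)S(v)\,dv,\qquad S(v)=\frac{\int(2-2\cos vu)\,\pi_T(du)}{v^2\,|m+\Phi(iv)|^2}.$$
The function $S$ is integrable, because $\int u\,\pi_T(du)=K<\infty$. Its numerator equals $2v\int_0^\infty\sin(vx)\kappa_T(x)\,dx=2v\operatorname{Im}\Phi(iv)$. Hence
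$$S(v)=-\frac2v\operatorname{Im}\frac1{m+\Phi(iv)}=\frac2v\int\sin(vx)\,U(dx).$$
Dirichlet's integral has bounded partial integrals, so we may integrate over $v$ first. This gives $\int f_0f_h\,ds\,d\pi_T=U(h,\infty)$ for all $h\ge0$. Since $|f_h|_2=|f_0|_2$, part (iii) follows. ∎

The nonlinearity in (2.4) is handled by a maximum principle. For $f\ge0$, define
$$f^\sharp(t)=\int\sup_{[t-x,t]}f\ \,mU(dx).$$

**Lemma 5.5.** *Let $f$ and $g$ be nonnegative, jointly stationary càdlàg processes with $Eg(0)<\infty$.*

*(i) If $g\le f\vee\dfrac{\kappa_T*g}{m+K}$ everywhere, then $g\le f^\sharp$ everywhere, almost surely.*

*(ii) If $m=\psi_T(b)$ with $b\ge1/T$, and $k>2/\gamma$, then $\|\sup_{[0,b]}f^\sharp\|_k\le c\|\sup_{[0,b]}f\|_k$, with $c$ independent of $b$.*

*Proof.* Clearly $f^\sharp\ge f$. Since $U\ge\kappa_T*U/(m+K)$, we also have $f^\sharp\ge\kappa_T*f^\sharp/(m+K)$. So $g_1=(g-f^\sharp)^+$ satisfies $g_1\le\kappa_T*g_1/(m+K)$. Taking expectations gives $Eg_1(0)=0$. Thus $g_1$ vanishes almost everywhere, and then everywhere by the same inequality.

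For (ii), cover $[-x,b]$ by intervals of length $b$. Stationarity and Minkowski's inequality give the claim with the factor $\int(2+x/b)^{1/k}\,mU(dx)$. By Lemmas 5.4(ii) and 5.1(iii), $mU(x,\infty)\le c(b/x)^\gamma$ for $x\ge b$. The factor is therefore bounded. ∎

From now on, $y=U*M$ and $\Xi=\|\hat\xi(0)\|_k\ge1$.

**Lemma 5.6.** *Let $b\ge1/T$, $m=\psi_T(b)\ge1/n$ and $1/k<\chi<1/2$. Suppose*
$$\psi_T(h)\ge c_1m\,(b/h)^{2\chi},\qquad1/T\le h\le b. \tag{5.2}$$
*Then $\|y(0)\|_k\le c\,\Xi\,m^{-1/2}$ and, for $0<\epsilon\le1$,*
$$\Big\|\sup_{[0,b]}\omega_{\epsilon b}y\Big\|_k\le c\,\Xi\,m^{-1/2}\big(\epsilon^{\chi-1/k}+(bT)^{1/k-\chi}\big).$$
*The constant $c$ may depend on $c_1$, but not on $b$ or $\epsilon$. Condition (5.2) always holds with $\chi=\gamma/2$ and a fixed $c_1$.*

*Proof.* The last assertion is Lemma 5.1(iii).

By Fubini's theorem, $y(t)=J(f_t)$. We have $\sup|f_0|\le1/m$ and $\sup|f_h-f_0|\le U[0,h]$, and both bounds are at most $n$. Lemmas 5.2 and 5.4 therefore give
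$$\|y(0)\|_k\le c\,\Xi\,m^{-1/2},\qquad\|y(h)-y(0)\|_k\le c\,\Xi\,\psi_T(h)^{-1/2},\quad h>0. \tag{5.3}$$
The second bound does not vanish as $h\to0$, so scales below $1/T$ need separate treatment. By (5.1), $y=y_1+y_2$, where
$$y_1=\frac M{m+K},\qquad y_2=\frac{\kappa_T*y}{m+K}.$$

*The term $y_1$.* Divide $[0,1/T]$ into $\lceil\Lambda\rceil$ cells of equal length $\eta$. Then $\eta\kappa_T(0)\le c/n$. Since
$$M(t+h)-M(t)=J\big(1\{t<s\le t+h\}-1\{t<s+u\le t+h\}\big),$$
Lemma 5.2 gives $\|M(t+i\eta)-M(t)\|_k\le c\,\Xi\sqrt{i/n}$ for integers $i\ge1$. As $k>2$, dyadic chaining bounds the $L^k$ norm of the largest increment between grid points by $c\,\Xi\sqrt{\Lambda/n}=c\,\Xi\sqrt K$.

Within one cell, let $g$ be the sum of the two indicators above, with $h=\eta$. The deviation of $M$ from its value at the left endpoint is at most
$$J(g)+2\sqrt n\int g(s,u)\,\hat\xi(s)\,ds\,\pi_T(du).$$
This has norm at most $c\,\Xi n^{-1/2}$. Its maximum over all cells thus has norm at most $c\,\Xi\Lambda^{1/k}n^{-1/2}\le c\,\Xi\sqrt K$. Finally, $\|M(0)\|_k\le c\,\Xi\sqrt K$ by Lemma 5.2.

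Therefore $\|\sup_{[0,1/T]}|M|\|_k\le c\,\Xi\sqrt K$. In particular, the convolutions defining $y$ and $y_2$ converge locally uniformly. Using $K\ge\psi_T(1/T)$ and (5.2), we get
$$\Big\|\sup_{[0,2b]}|y_1|\Big\|_k\le c\,\Xi\,(bT)^{1/k}K^{-1/2}\le c\,\Xi\,m^{-1/2}(bT)^{1/k-\chi}.$$

*The term $y_2$.* This is an average of translates of $y$ with total weight below one, so it also satisfies (5.3). It is absolutely continuous, with
$$y_2'(t)=\frac1{m+K}\int[y(t)-y(t-u)]\,\pi_T(du).$$
Lemma 5.1 gives $\psi_T(u)\ge\psi_T(1/T)/(1+Tu)$ and
$$\int(1+Tu)\,\pi_T(du)=\kappa_T(0)+TK\le cTK .$$
Hence $\|y_2'(0)\|_k\le c\,\Xi\,T\psi_T(1/T)^{-1/2}$.

Use this bound for $h\le1/T$, and (5.3) for larger $h$. By (5.2), in both cases
$$\|y_2(h)-y_2(0)\|_k\le c\,\Xi\,m^{-1/2}(h/b)^\chi,\qquad0<h\le b.$$
Kolmogorov's chaining bound gives the term $\epsilon^{\chi-1/k}$. ∎

We can now bound the stationary slowdown.

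**Proposition 5.7.** *Let $d=d(T)\to\infty$, with $d\le\delta$ and $d^2=o(\Lambda)$. For every $k\ge1$, $\|\hat\xi(0)-1\|_k\le c/d$.*

*Proof.* Take $k>2/\gamma$, and put $\beta'=d/\sqrt n$ and $m_0=d/n$. For large $T$, every $m\in[m_0,\beta'^2]$ satisfies $1/n\le m\le\psi_T(1/T)$. It is therefore of the form $\psi_T(b)$ with $b\ge1/T$. Lemmas 5.5(ii) and 5.6 give
$$\||y|^\sharp(0)\|_k\le c\,\Xi\,m^{-1/2}. \tag{5.4}$$

Let $\phi=((m-m_0)q-\beta')^+$ and $g=q-y-U*\phi$. Where $q>0$, we have $I=0$. Since $\beta_T\hat\xi\ge\beta'+m_0q$, equations (2.4) and (5.1) give $(m+K)g\le\kappa_T*g$ there. Where $q=0$, we have $g\le|y|$. Lemma 5.5(i), applied to $g^+$, yields
$$q\le2|y|^\sharp+U*\phi. \tag{5.5}$$

First take $m=m_0$, so that $\phi=0$. Then $\|q(0)\|_k\le c\,\Xi\,m_0^{-1/2}$, and hence $\Xi\le1+c\,\Xi\,d^{-1/2}$. As $\Xi$ is finite by Lemma 5.3, for large $T$ we get
$$\Xi\le2,\qquad\|q(0)\|_k\le cm_0^{-1/2}. \tag{5.6}$$

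Next let $1/\beta'\le x\le\sqrt n$, and take $m=\beta'/x$. Then $\phi\le m(q-x)^+$, so (5.5) implies
$$(q-x/2)^+\le(2|y|^\sharp-x/2)^++mU*(q-x)^+.$$
Take expectations. Since $mU$ is a probability measure and $q$ is stationary,
$$\frac x2P\{q(0)>x\}\le E(q(0)-x/2)^+-E(q(0)-x)^+\le E(2|y|^\sharp(0)-x/2)^+\le cx^{1-k}m^{-k/2},$$
where the last step uses (5.4) and (5.6). Thus
$$P\{q(0)>x\}\le c(\beta'x)^{-k/2}.$$
For $x>\sqrt n$ the same bound follows from (5.6) and Markov's inequality. For $x<1/\beta'$ it is trivial. Since $k$ can be arbitrarily large, every moment of $\beta'q(0)=d(\hat\xi(0)-1)$ is bounded. ∎

The last estimate transfers the modulus of continuity of $y$ to $q$.

**Proposition 5.8.** *Assume the conditions of Theorem 3.2(b). For $0<\chi<1-H_-$, $k\ge1$ and $0<\epsilon\le1$,*
$$\Big\|\sup_{[0,1]}\omega_\epsilon q\Big\|_k\le c(\epsilon^\chi+T^{-\chi}).$$

*Proof.* It suffices to treat large $k$. Write $[f]=\|\sup_{[0,1]}\omega_\epsilon f\|_k$. For stationary $f$, convolution with a finite measure multiplies $[f]$ by at most the mass of the measure.

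For each fixed $T$, $[q]$ is finite. This follows from $\hat X=n\kappa_T*\hat\xi+\sqrt nM$ and the bound on $M$ in the proof of Lemma 5.6. By (3.4), $\Xi$ and $\|q(0)\|_k$ are bounded.

Take $b=1$ and $m=\psi_T(1)\asymp1$, and fix $\chi'\in(\chi,1-H_-)$. Potter's bound for a stream with $w_j>0$ and $H_j=H_-$ gives (5.2) with exponent $\chi'$. For large $k$, Lemma 5.6 yields
$$[y]\le c(\epsilon^\chi+T^{-\chi}). \tag{5.7}$$

Put $\phi=mq-\beta_T\hat\xi$, $v=y+U*\phi$ and $g=q-v$. By (2.4), $(m+K)g-\kappa_T*g=I$. Since $q,I\ge0$ and $qI=0$,
$$g=(-v)\vee\frac{\kappa_T*g}{m+K}.$$
Comparing this identity at two times gives
$$\omega_\epsilon g\le\omega_\epsilon v\vee\frac{\kappa_T*\omega_\epsilon g}{m+K}.$$
Lemma 5.5 now provides a constant $c_0$ such that
$$[q]\le[g]+[v]\le c_0\big([y]+[U*\phi]\big). \tag{5.8}$$

It remains to absorb the last term. For $x_0>0$, let $\kappa'=\kappa_T\wedge\kappa_T(x_0)$. Its mass $K'$ is at least $x_0\kappa_T(x_0)$, which converges to $x_0\kappa(x_0)$. Fix $x_0$ so small that $c_0m/K'\le1/2$ for large $T$. The measure
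$$U'=\sum_{i\ge0}\frac{(\kappa_T-\kappa')^{*i}}{(m+K)^{i+1}}$$
has mass $1/(m+K')$, and $U=U'+\kappa'*U'*U$.

Since $\phi=(m-\beta_T/\sqrt n)q-\beta_T$, we have $[U'*\phi]\le m[q]/K'$ for large $T$.

The stationary process $\phi_1=U'*U*\phi$ is bounded in $L^k$. Its convolution with the bounded nonincreasing kernel $\kappa'$ is absolutely continuous, and the derivative has norm at most $2\kappa_T(x_0)\|\phi_1(0)\|_k\le c$. Hölder's inequality gives $[\kappa'*\phi_1]\le c\epsilon^{1-1/k}$.

Substituting these two bounds into (5.8) gives
$$[q]\le c_0[y]+\tfrac12[q]+c\epsilon^{1-1/k}.$$
Together with (5.7), this proves the proposition. ∎
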